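\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}

\title{One Matrix at a Time: A Short Proof of Forward Stability\\ for UNet with Scaled Long Skip Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling the long skip connections (LSCs) of UNet stabilizes the training of diffusion models. The main theorem of ScaleLong explains this through a two-sided bound on the hidden features in terms of the squared scaling coefficients. However, its proof passes through nine auxiliary results and several uncontrolled approximations. We prove the bound from one elementary lemma and an induction. Once a skip addition is merged with the Gaussian matrix before it, every layer has a squared norm that is, given the past, a sum of i.i.d.\ scalars. This yields the exact mean of each squared feature norm, explicit constants, and a failure probability of the original order. The same lemma also gives relative error $\rho$ with the optimal width-to-depth ratio. As in the original proof, the weights are modeled as independent Gaussians. We further show that the bound holds for all weights near initialization, and that it is false for unrestricted minimizers of the loss.
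\end{abstract}

\section{Introduction}

Diffusion models (DMs) \cite{ddpm} commonly predict noise with a UNet, whose $N$ long skip connections (LSCs) carry encoder features to the decoder. Huang, Zhou, Yan and Lin \cite{scalelong} multiply the $j$-th LSC by a coefficient $\kappa_j$ and study the effect on stability. Their main result, Theorem~3.1 of \cite{scalelong}, concerns a UNet of width $m$ with Kaiming initialization and input $\x_t$. For $\rho\in(0,1]$, it asserts that with probability at least $1-\mathcal O(N)\exp[-\Omega(m\rho^2)]$ the hidden feature $h_i$ satisfies
\begin{equation}\label{eq:target}
(1-\rho)^2\big[c_1\|\x_t\|^2S_i+c_2\big]\lesssim\|h_i\|^2\lesssim(1+\rho)^2\big[c_1\|\x_t\|^2S_i+c_2\big],
\qquad S_i=\sum_{j=i+1}^N\kappa_j^2 .
\end{equation}

\textbf{Motivation.} The argument in \cite{scalelong} expands $h_i$ into one path per LSC, estimates each path, and treats their sum as a Gaussian vector. It draws on three propositions, five lemmas and a corollary, including Gamma-function asymptotics and a concentration theorem for deep feedforward networks. Moreover, the expansion moves sums through ReLU blocks, which are not additive, and the resulting error is not estimated. We know of no other proof of \eqref{eq:target}. So it is natural to ask 1) whether the expansion is needed, and 2) what the constants really are.

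\textbf{Contribution.} Our first contribution is a self-contained proof of \eqref{eq:target} with no expansion (Theorem~\ref{thm:main}). We reveal the weight matrices in the order in which the network uses them. An LSC is always added to the output of a fresh Gaussian matrix, so it only shifts the mean of a Gaussian vector. One scalar estimate then covers ReLU layers, linear layers and skip additions together. The whole proof is Appendices~\ref{app:pre} and~\ref{app:main}.

Our second contribution is to determine what \eqref{eq:target} can and cannot mean. We remove its hidden factors (Theorem~\ref{thm:sharp}), and we examine the roles of training and depth (Section~\ref{sec:scope}). These additions are not needed for Theorem~\ref{thm:main}.

\section{Preliminaries and other related works}\label{sec:pre}

\textbf{Diffusion Model (DM).} Given data $\x_0\in\mathbb R^m$ and independent noise $\epsilon_t\sim\mathcal N(0,\mathbf I)$, the network receives $\x_t=\sqrt{\bar\alpha_t}\,\x_0+\sqrt{1-\bar\alpha_t}\,\epsilon_t$. Its loss at time $t$ is $\ell^t=\E\|\epsilon_t-\mathbf{UNet}(\x_t)\|^2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

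\textbf{UNet-alike Network.} We use the model of \cite{scalelong}. A \emph{block} is a map $u\mapsto \W^{(l)}\phi(\W^{(l-1)}\cdots\phi(\W^{(1)}u))$, where $\phi$ is the ReLU, the matrices are $m\times m$, and $l$ is a constant. Given blocks $a_1,\dots,a_N,f_N,b_N,\dots,b_1$ and arbitrary coefficients $\kappa_j>0$, set $\mathbf{UNet}=f_0$, where
\[
f_{j-1}(u)=b_j\big(\kappa_ja_j(u)+f_j(a_j(u))\big),\qquad 1\le j\le N .
\]
Thus the input $s_j$ and the output $h_j$ of $f_j$ are given by
\begin{equation}\label{eq:unet}
s_0=\x_t,\qquad s_j=a_j(s_{j-1}),\qquad h_N=f_N(s_N),\qquad h_{j-1}=b_j(\kappa_js_j+h_j).
\end{equation}
There are $L=(2N+1)l=\mathcal O(N)$ matrices, which we call $\W_1,\dots,\W_L$ in order of use.

\textbf{Weight model.} We call the weights \emph{Gaussian} if all entries are independent and those of $\W_k$ have law $\mathcal N(0,\sigma_k^2/m)$, with arbitrary $\sigma_k>0$. Kaiming initialization \cite{he} is the case $\sigma_k^2=2$. The theorem in \cite{scalelong} also mentions minimizing the loss. Its proof accounts for training only by taking the weights to remain Gaussian with variance of order $1/m$, an empirical assumption from \cite{cwda}. Allowing arbitrary $\sigma_k$ covers this setting. We treat $\x_t\neq0$ as fixed; an input independent of the weights is handled by conditioning on it.

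\textbf{Other related works.} For feedforward ReLU networks, Hanin and Rolnick \cite{hanin} observed that squared feature norms form a martingale, and that their fluctuations are governed by depth over width. Arpit and Bengio \cite[Theorem~1]{arpit} combined a one-layer Chernoff bound with a union bound. That is the closest precedent for our proof of Theorem~\ref{thm:main}. Allen-Zhu, Li and Song \cite{als} proved the feedforward counterpart of Theorem~\ref{thm:sharp}, which \cite{scalelong} imports. Layerwise conditioning has also been applied to ResNets \cite{zhang,marion}, and the stopped exponential-moment argument we use is classical \cite{freedman}. Later studies of LSCs address Jacobian norms \cite{skipdit} or architecture design \cite{lei}. What we add is the observation that a layer receiving an LSC obeys the same \emph{relative} estimate as an ordinary layer, whatever the length and coefficient of the LSC.

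\section{Stability Analysis on UNet}

Define the \emph{gain} of a block as $2^{1-l}\prod_k\sigma_k^2$, where the product runs over its $l$ matrices. For $j>i$, let $w_{ij}$ be the product of the gains of $a_1,\dots,a_j,b_j,\dots,b_{i+1}$. Let $w_{i*}$ be the product of the gains of $a_1,\dots,a_N,f_N,b_N,\dots,b_{i+1}$. Put
\begin{equation}\label{eq:mu}
\mu_i=\|\x_t\|^2\Big(\sum_{j=i+1}^Nw_{ij}\kappa_j^2+w_{i*}\Big).
\end{equation}
Under Kaiming initialization every gain is $2$, so $w_{ij}=2^{2j-i}$ and $w_{i*}=2^{2N+1-i}$.

\subsection{Stability of Forward Propagation}

\begin{theorem}\label{thm:main}
Let the UNet in Eq.~\eqref{eq:unet} have Gaussian weights. Then $\E\|h_i\|^2=\mu_i$. For any $\rho\in(0,1]$, with probability at least $1-4L\exp(-m\rho^2/800)$,
\begin{equation}\label{eq:main}
(1-\rho/2)^L\mu_i\le\|h_i\|^2\le(1+\rho/2)^L\mu_i\qquad\text{for all }0\le i\le N .
\end{equation}
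Under Kaiming initialization, on the same event,
\begin{equation}\label{eq:kaiming}
2^{-L}\big[\|\x_t\|^2S_i+\|\x_t\|^2\big]\le\|h_i\|^2\le3^L\big[\|\x_t\|^2S_i+\|\x_t\|^2\big].
\end{equation}
\end{theorem}

See the proof in Appendix~\ref{app:main}. Since $(1-\rho)^2\le1\le(1+\rho)^2$, Eq.~\eqref{eq:kaiming} gives \eqref{eq:target} with $c_1=1$ and $c_2=\|\x_t\|^2$, for all $i$ at once. The hidden factors do not depend on $m$, $\rho$, $\x_t$ or $\{\kappa_j\}$, and the constant in $\Omega(m\rho^2)$ is absolute. For other variances, \eqref{eq:main} gives the same conclusion with factors that also depend on the $\sigma_k$.

The constants are left unspecified in \cite{scalelong}, so we explain why this reading is the right one. First, $c_2$ comes from the middle block, which survives when all $\kappa_j\to0$. It must scale as $\|\x_t\|^2$ because the network is positively homogeneous. For inputs with $\|\x_t\|^2\asymp m$, the case of interest in \cite{scalelong}, one may take $c_2=m$. Second, some constant must grow exponentially in $N$. Indeed, under Kaiming initialization, \eqref{eq:main} shows that $\|h_0\|^2/\|\x_t\|^2$ tends in probability to $\sum_j4^j\kappa_j^2+2^{2N+1}$ as $m\to\infty$.

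Finally, our sum $S_i$ follows the appendix of \cite{scalelong}, while the main text there starts it at $j=i$. Note that $h_i$ does not depend on $\kappa_i$. For $\kappa_i\le1$, the two versions of the bracket in \eqref{eq:kaiming} differ by a factor of at most $2$.

\subsection{Removing the Hidden Factors}

Theorem~\ref{thm:main} allows all layers to deviate in the same direction. Accounting for their cancellation gives a sharper estimate.

\begin{theorem}\label{thm:sharp}
Let the weights be Gaussian. For any $\rho\in(0,1]$, with probability at least $1-2(N+1)\exp[-m\rho^2/(800L)]$,
\[
(1-\rho)\mu_i\le\|h_i\|^2\le(1+\rho)\mu_i\qquad\text{for all }0\le i\le N .
\]
\end{theorem}

See the proof in Appendix~\ref{app:sharp}. Theorem~\ref{thm:sharp} gives \eqref{eq:target} with $\le$ in place of $\lesssim$. Here $c_2=w_{i*}\|\x_t\|^2$, and $c_1$ is the average of the $w_{ij}$ with weights $\kappa_j^2$. If Kaiming initialization is modified so that the last matrix of each block has variance $1/m$, all gains equal $1$, and then $c_1=1$ and $c_2=\|\x_t\|^2$ exactly.

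\section{Effects of Training and Depth}\label{sec:scope}

We now ask how far these results extend. The proofs are in Appendix~\ref{app:scope}.

\subsection{Trained Weights}

Near initialization, no assumption on the law of the trained weights is needed.

\begin{proposition}\label{prop:near}
Let $\{\W_k\}$ follow Kaiming initialization, and let $\rho\in(0,1]$. With probability at least $1-2(N+1)e^{-m\rho^2/(3200L)}-Le^{-m/2}$, every choice of weights with $\max_k\|\widetilde\W_k-\W_k\|\le7^{-L}\rho/2$ gives features satisfying $(1-\rho)^2\mu_i\le\|\tilde h_i\|^2\le(1+\rho)^2\mu_i$ for all $i$.
\end{proposition}

This applies to any optimizer while it stays in that neighborhood. Some restriction on the trained weights is necessary, as the next result shows.

\begin{proposition}\label{prop:far}
Let $\x_0\sim\mathcal N(0,\mathbf I)$ and $m\ge32$. Take any weights, independent of the sample, with $\ell^t\le m$. If $\|h_0\|^2\ge c\|\x_t\|^2S_0$ with probability at least $3/4$, then $cS_0\le16(1-\bar\alpha_t)$.
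\end{proposition}

The zero network has loss $m$, so every minimizer of $\ell^t$ is covered. Letting $\kappa_1\to\infty$ or $\bar\alpha_t\to1$ shows that the lower bound in \eqref{eq:target} is false if it is read as a claim about unrestricted minimizers.

\subsection{Width Versus Depth}

\begin{proposition}\label{prop:depth}
For Gaussian weights, $1\le i\le N$, $v>0$ and $A>1$,
\[
\Prob\big(v\le\|h_i\|^2\le Av\big)\le\sqrt{m/(2i)}\,\log A .
\]
\end{proposition}

Take $i=N$, $\rho\le1/2$ and $A=(1+\rho)/(1-\rho)\le e^{3\rho}$. Then the conclusion of Theorem~\ref{thm:sharp} can have probability at least $1/2$ only if $m\rho^2\ge N/18$. So for constant $l$, the factor $1/L$ in its exponent has the right order. Taking $N=m^2\to\infty$ shows also that \eqref{eq:target} cannot have both depth-free hidden factors and a depth-free exponent. Theorem~\ref{thm:sharp} achieves the first, and Theorem~\ref{thm:main} the second.

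\section{Discussion}

\textbf{Relationship to the original proof.} A path expansion has to compare vectors that pass through the same matrices and are therefore dependent. In our proof each matrix acts on one vector, which is known before the matrix is revealed. This removes the need for near-orthogonality estimates, Gamma-function asymptotics, Gaussian approximation and the imported feedforward theorem. What remains is one Gaussian integral, Markov's inequality and a union bound.

\textbf{Limitations.} We analyze the fully connected model of \cite{scalelong}, and we do not revisit its separate gradient and robustness bounds. We do not prove that training keeps the weights Gaussian. Without that assumption, our only guarantee for trained weights is Proposition~\ref{prop:near}, whose radius is exponentially small in the depth.

\textbf{Conclusion.} The squared feature norms of a Gaussian UNet obey a linear recursion with nonnegative coefficients, up to one concentrated factor per layer. An LSC enters this recursion with weight $\kappa_j^2$, and the forward stability theorem follows by induction.

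\appendix
\section{The proof of the Theorems and Propositions}

Appendix~\ref{app:pre} proves the one lemma we need, and Appendices~\ref{app:main} and~\ref{app:sharp} deduce the two theorems. Outside results are quoted only in Appendix~\ref{app:scope}, which supports Section~\ref{sec:scope}.

\subsection{Preliminaries}\label{app:pre}

Fix $i$ and put $K=(2N+1-i)l\le L$. Written one matrix at a time, Eq.~\eqref{eq:unet} computes $h_i=z_K$ from $z_0=\x_t$ by
\begin{equation}\label{eq:chain}
z_k=\begin{cases}\phi(\W_kz_{k-1})&\text{if }l\nmid k,\\ \W_kz_{k-1}+\theta_kz_{p(k)}&\text{if }l\mid k.\end{cases}
\end{equation}
For $i<j\le N$, the $j$-th LSC arrives at step $k=(2N+1-j)l$, where $\theta_k=\kappa_j$ and $p(k)=jl<k$. At all other steps $\theta_k=0$ and $p(k)=0$. Let $\gamma_k=\sigma_k^2/2$ in the first case of \eqref{eq:chain} and $\gamma_k=\sigma_k^2$ in the second. The gain of a block is then the product of its $\gamma_k$. Let $\F_k$ be the $\sigma$-field generated by $\W_1,\dots,\W_k$.

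\begin{lemma}\label{lem:layer}
Let $v_k=\gamma_k\|z_{k-1}\|^2+\theta_k^2\|z_{p(k)}\|^2$. Then $\|z_k\|^2=R_kv_k$, where $R_k$ is $\F_k$-measurable and
\[
\E[R_k\mid\F_{k-1}]=1,\qquad \E\big[e^{\lambda(R_k-1)}\mid\F_{k-1}\big]\le e^{50\lambda^2/m}\quad\text{for }|\lambda|\le m/8 .
\]
\end{lemma}

\begin{proof}
Condition on $\F_{k-1}$. If $v_k=0$, then $z_k=0$ and we set $R_k=1$. Otherwise set $R_k=\|z_k\|^2/v_k$. The vector $\W_kz_{k-1}$ has law $\mathcal N(0,\tau^2\mathbf I)$ with $m\tau^2=\sigma_k^2\|z_{k-1}\|^2$. This law is rotation invariant. So, without changing the law of $\|z_k\|$, we may replace $\theta_kz_{p(k)}$ by a vector $(\eta,\dots,\eta)$ of the same length. Hence $R_k$ is distributed as the average of $m$ independent copies of
\[
Y=2\phi(g)^2\qquad\text{or}\qquad Y=\frac{(\eta+\tau g)^2}{\eta^2+\tau^2},\qquad g\sim\mathcal N(0,1),
\]
according to the case in \eqref{eq:chain}. Both satisfy $\E Y=1$ and $0\le Y\le1+2g^2$, the second by Cauchy--Schwarz. Therefore
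\[
\E[Y^2e^{Y/8}]\le e^{1/8}\,\E\big[(1+2g^2)^2e^{g^2/4}\big]=e^{1/8}\sqrt2\,\E(1+4g^2)^2=57\sqrt2\,e^{1/8}<100 .
\]
Since $e^u\le1+u+\frac12u^2e^{|u|}$, for $|s|\le1/8$ we get $\E e^{sY}\le1+s+50s^2\le e^{s+50s^2}$. Take $s=\lambda/m$ and multiply over the $m$ copies.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\nu_k=\E\|z_k\|^2$. Lemma~\ref{lem:layer} gives
\begin{equation}\label{eq:rec}
\|z_k\|^2=R_k\big(\gamma_k\|z_{k-1}\|^2+\theta_k^2\|z_{p(k)}\|^2\big),\qquad
\nu_k=\gamma_k\nu_{k-1}+\theta_k^2\nu_{p(k)} .
\end{equation}
So each block multiplies the mean by its gain, and the $j$-th LSC adds $\kappa_j^2\E\|s_j\|^2$ just before $b_j$. This gives $\nu_K=\mu_i$.

Markov's inequality with $\lambda=\pm m\rho/200$ yields $\Prob(|R_k-1|>\rho/2)\le2e^{-m\rho^2/800}$. Apart from its last step, the chain for $h_i$ is an initial segment of the chain for $h_0$. Hence at most $L+N\le2L$ factors $R_k$ occur over all $i$. With probability at least $1-4Le^{-m\rho^2/800}$, they all lie in $[1-\rho/2,1+\rho/2]$. The coefficients in \eqref{eq:rec} are nonnegative and $p(k)<k$, so on this event induction on $k$ gives
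\[
(1-\rho/2)^k\nu_k\le\|z_k\|^2\le(1+\rho/2)^k\nu_k .
\]
Taking $k=K\le L$ proves \eqref{eq:main}. Under Kaiming initialization, all $w_{ij}$ and $w_{i*}$ lie in $[1,2^L]$. Together with $\rho\le1$, this gives \eqref{eq:kaiming}.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Fix $i$ and let $M_k=\E[\|h_i\|^2\mid\F_k]/\mu_i$, so that $M_0=1$ and $M_K=\|z_K\|^2/\mu_i$. By downward induction, $M_k=\sum_{r\le k}c_{k,r}\|z_r\|^2$ with deterministic $c_{k,r}\ge0$. Indeed, by Lemma~\ref{lem:layer}, $M_{k-1}$ is obtained from $M_k$ by replacing $\|z_k\|^2$ with $v_k$. In particular,
\[
M_k-M_{k-1}=c_{k,k}v_k(R_k-1),\qquad 0\le c_{k,k}v_k\le M_{k-1}.
\]
Let $T$ be the first $k$ with $|M_k-1|>\rho$, and let $T=K$ if there is none. Then
\[
M_T-1=\sum_{k=1}^KD_k(R_k-1),\qquad D_k=\mathbf 1_{\{T\ge k\}}\,c_{k,k}v_k\in[0,2],
\]
and $D_k$ is $\F_{k-1}$-measurable. Applying Lemma~\ref{lem:layer} for $k=K,\dots,1$ in turn gives $\E e^{\lambda(M_T-1)}\le e^{200L\lambda^2/m}$ for $|\lambda|\le m/16$. Markov's inequality with $\lambda=\pm m\rho/(400L)$ now yields
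\[
\Prob(|M_K-1|>\rho)\le\Prob(|M_T-1|>\rho)\le2e^{-m\rho^2/(800L)} .
\]
A union bound over $0\le i\le N$ completes the proof.
\end{proof}

\subsection{The proof of Propositions~\ref{prop:near}--\ref{prop:depth}}\label{app:scope}

\begin{proof}[Proof of Proposition~\ref{prop:near}]
An $m\times m$ standard Gaussian matrix has norm above $2\sqrt m+s$ with probability at most $e^{-s^2/2}$ \cite[Theorem~II.13]{ds}. So with probability at least $1-Le^{-m/2}$, all $\|\W_k\|\le3\sqrt2$, and then all $\|\widetilde\W_k\|\le5$. Put $\omega=7^{-L}\rho/2$. Since $\phi$ is $1$-Lipschitz and $\phi(0)=0$,
\begin{align*}
\|z_k\|&\le5\|z_{k-1}\|+\theta_k\|z_{p(k)}\|,\\
\|\tilde z_k-z_k\|&\le5\|\tilde z_{k-1}-z_{k-1}\|+\omega\|z_{k-1}\|+\theta_k\|\tilde z_{p(k)}-z_{p(k)}\| .
\end{align*}
Here $\gamma_k\ge1$, so \eqref{eq:rec} gives $\nu_k\ge\max\{\nu_{k-1},\theta_k^2\nu_{p(k)}\}$. By induction, $\|z_k\|\le6^k\sqrt{\nu_k}$ and $\|\tilde z_k-z_k\|\le7^k\omega\sqrt{\nu_k}$. Thus $\|\tilde h_i-h_i\|\le\frac\rho2\sqrt{\mu_i}$. On the event of Theorem~\ref{thm:sharp} with parameter $\rho/2$, we also have $\big|\|h_i\|-\sqrt{\mu_i}\big|\le\frac\rho2\sqrt{\mu_i}$. The triangle inequality finishes the proof.
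\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
Here $\x_t\sim\mathcal N(0,\mathbf I)$ and $\E[\epsilon_t\mid\x_t]=\sqrt{1-\bar\alpha_t}\,\x_t$. Expanding $\ell^t\le m$ gives
\[
\E\|h_0\|^2\le2\E\langle h_0,\epsilon_t\rangle=2\sqrt{1-\bar\alpha_t}\,\E\langle h_0,\x_t\rangle\le2\sqrt{(1-\bar\alpha_t)\,m\,\E\|h_0\|^2},
\]
so $\E\|h_0\|^2\le4(1-\bar\alpha_t)m$. By Chebyshev's inequality, $\Prob(\|\x_t\|^2<m/2)\le8/m\le1/4$. The hypothesis then gives $\|h_0\|^2\ge cS_0m/2$ with probability at least $1/2$. Hence $cS_0m/4\le\E\|h_0\|^2\le4(1-\bar\alpha_t)m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
The random maps $a_1,\dots,a_i,f_i$ are independent and positively homogeneous, and each uses its input only through a product with a Gaussian matrix. So each multiplies the squared norm by an independent factor whose law does not depend on the input. The factor of $a_j$ in turn contains an independent factor $\xi_j\sim\chi_m^2$, contributed by its last matrix. Thus $\|h_i\|^2$ has the law of $Z\xi_1\cdots\xi_i$, with $Z\ge0$ and all factors independent.

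The density of $\log\xi_j$ is proportional to $\exp(my/2-e^y/2)$, which is log-concave. Its variance is $(\log\Gamma)''(m/2)=\sum_{n\ge0}(n+m/2)^{-2}\ge2/m$. Convolution preserves log-concavity, and a log-concave density on $\mathbb R$ with variance $V$ is at most $V^{-1/2}$ \cite[Theorem~5.1 and Lemma~5.5]{lv}. So $\sum_{j\le i}\log\xi_j$ has density at most $\sqrt{m/(2i)}$. Given $Z>0$, the event in question confines this sum to an interval of length $\log A$. Given $Z=0$, the event cannot occur.
\end{proof}

\end{document}
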